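# Causal Disentanglement from Purely Observational Data: A Short Proof via Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal disentanglement asks which features of a latent causal model are determined by the data it generates. Welch, Zhang and Uhler showed that, for nonlinear additive Gaussian noise models under linear mixing, a single observational distribution determines the latent variables up to upstream layers and the noise variables up to layers. Their proof computes the variance of the Hessian of the log-density and then analyzes a rank-constrained $\ell_0$ minimization.

We give a short, self-contained proof of both results that uses no derivatives. The density is log-concave in a given direction exactly when that direction moves only leaf variables, and maximizing the density over these directions deletes the leaves. Alternating these two operations produces all the layers. The argument needs only continuous causal mechanisms, and the guarantee for the latent variables extends to a family of non-Gaussian noises.

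## 1 Introduction

High-dimensional measurements are often driven by a few unobserved factors that influence one another. Recovering these factors is the goal of causal disentanglement [1]. Some restriction on the model is unavoidable, since even independent factors cannot be recovered under arbitrary mixing [2]. Many guarantees also require interventions on the latent factors [3, 4], which may not be available.

Welch, Zhang and Uhler [5] showed that nonlinearity can partly replace interventions. Suppose the factors follow a nonlinear additive Gaussian noise model and are mixed linearly, and group them into layers by the length of their longest path to a leaf. Then observational data determine each factor up to linear mixing with its own layer and the layers above it.

In this work, we reprove their theorem from an elementary fact about *convexity*: if $g+th$ is convex for every real $t$, then $h$ is affine. Shifting a child variable by $t$ adds to the negative log-density a term proportional to $t$ times the child's mechanism. A nonlinear mechanism therefore rules out convexity in every direction that moves one of its arguments. The remaining directions are those that move only leaves. Convexity along lines is unaffected by linear mixing, so these directions can be read from the observed density.

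**Contributions and Organization.** Section 2 specifies the model. Section 3 derives Theorems 1 and 2 of [5] from two short lemmas, with continuity in place of twice continuous differentiability, and then extends the first theorem beyond Gaussian noise. Section 4 collects the construction into a population-level procedure, and Section 5 discusses its scope. The complete proof of both theorems is in Appendix A and invokes no result from the literature.

### 1.1 Related Work

**Causal disentanglement.** The model, the layers and the two identifiability theorems are due to [5], whose proof is the only earlier one that we know of. Table 1 compares it with ours. Later work on latent additive noise models treats different settings. Ng et al. [6] allow nonparametric mixing, using multiple environments and third derivatives of the log-density. Ong et al. [7] study what the additive noise constraint can and cannot determine under nonlinear mixing.

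**Table 1: Comparison with the original proof.** Lemma numbers in the middle column refer to [5].

| Step | Welch, Zhang and Uhler [5] | This work |
|---|---|---|
| Handling the mixing | Transformation rules for the score and its Jacobian (Lemma 1) | Lines map to lines |
| Characterizing leaf directions | Entrywise Hessian expansion and a variance computation (Lemmas 2 and 4, and a lemma of [8]) | If $h$ and $-h$ are convex, then $h$ is affine |
| Separating a layer | Rank-constrained $\ell_0$ minimization and block inversion (Lemma 3) | The convex directions already form the required subspace |
| Passing to the next layer | New coordinates and the score of a marginal | Maximize the same density over that subspace |
| Recovering the noise | A second induction, with nonlinear regressions | A difference of two function values |
| Regularity of mechanisms | $C^2$ | Continuous |

**Leaf removal in causal discovery.** When the causal variables are observed, Rolland et al. [8] recognize leaves by constant diagonal entries in the Hessian of the log-density. We keep two of their ideas, both also used in [5]: removing leaves repeatedly, and examining the last child in a topological order. Our noise formula is a finite-difference form of the observation that the score of a leaf is a function of its noise alone [8, 9]. Eliminating variables by maximization is standard for graphical models [10]. Our contribution is to replace the Hessian criterion by directional log-concavity, which together with maximization gives a recursion on subspaces that needs no choice of coordinates.

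## 2 Setup

We observe $X\in\mathbb{R}^d$, generated from latent factors $Z\in\mathbb{R}^n$ that are indexed by the nodes of a directed acyclic graph $\mathcal G$ on $[n]=\{1,\dots,n\}$. Only the distribution of $X$ is known. In particular, $n$ and $\mathcal G$ are unknown. We write $pa(i)$ for the parents of node $i$.

**Assumption 1 (Linear mixing).** $X=HZ$ for a matrix $H\in\mathbb{R}^{d\times n}$ of rank $n$.

**Assumption 2 (Nonlinear additive Gaussian noise model).** For every $i\in[n]$,
$$Z_i=f_i(Z_{pa(i)})+\mathcal E_i,$$
where the $\mathcal E_i\sim\mathcal N(0,\sigma_i^2)$ are independent and $\sigma_i>0$. Each $f_i$ is continuous and *directionally nonlinear*: there is no nonzero $\beta\in\mathbb{R}^{|pa(i)|}$ such that $f_i$ is affine on every line parallel to $\beta$.

For $f_i\in C^2$, the last condition says that $\partial^2_{\beta,\beta}f_i\not\equiv0$ for all $\beta\neq0$, which is the assumption of [5]. Every model considered there is therefore covered.

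**Densities.** For $i\in[n]$ and $S\subseteq[n]$, define
$$r_i(z)=z_i-f_i(z_{pa(i)}),\qquad U_S(z)=\sum_{i\in S}\frac{r_i(z)^2}{2\sigma_i^2}.$$
Then $r_i(Z)=\mathcal E_i$, and $Z$ has a positive continuous density proportional to $\exp(-U_{[n]})$. Hence the support of $X$ is the subspace $M=H\mathbb{R}^n$, and $X$ has a unique continuous density $p_X$ with respect to Lebesgue measure on $M$. Since $H$ is a linear bijection onto $M$, there is a constant $c$ with
$$-\log p_X(Hz)=U_{[n]}(z)+c\qquad\text{for all }z\in\mathbb{R}^n.\tag{1}$$

**Graph notation.** We number the nodes so that parents precede their children. We put $pa(S)=\bigcup_{i\in S}pa(i)$, a set that may intersect $S$. A node belongs to $layer(k)$ if its longest directed path to a leaf has $k$ edges. Thus $layer(0)$ consists of the leaves. Let $K$ be the index of the top layer, and let
$$S_k=\bigcup_{l\ge k}layer(l),\qquad L_k=\{v\in\mathbb{R}^n: v_{S_k}=0\}.$$
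So $L_k$ is spanned by the standard basis vectors $e_j$ of the layers below $k$, with $L_0=\{0\}$ and $L_{K+1}=\mathbb{R}^n$. A node lies in $S_k$ exactly when a directed path with $k$ edges starts from it. Therefore
$$pa(S_k)=S_{k+1}\subseteq S_k.\tag{2}$$

## 3 Identifiability Results

Section 3.1 recalls the two notions of identifiability from [5], Section 3.2 constructs estimators that achieve them, and Section 3.3 relaxes Gaussianity. As in [5], the distribution of $X$ is taken to be known exactly. The proofs appear in the appendices.

### 3.1 Layer-wise Transformations

Below, $P_\pi$ denotes a permutation matrix and $C$ a constant invertible $n\times n$ matrix with nonzero diagonal entries.

**Definition 1 (Identifiability up to upstream layers).** The variables $Z$ are *identifiable up to upstream layers* if one can construct from $p_X$ a map $\hat Z$ such that $\hat Z(X)=P_\pi CZ$ for every value of $Z$, where $C_{ij}=0$ whenever $i\in layer(k)$, $j\in layer(l)$ and $l<k$.

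The definition printed in [5] has $l\le k$, which would contradict the nonzero diagonal. The strict inequality is the one described in its text and used in its proof.

**Definition 2 (Identifiability up to layers).** The variables $\mathcal E$ are *identifiable up to layers* if one can construct from $p_X$ a map $\hat{\mathcal E}$ such that $\hat{\mathcal E}(X)=P_\pi C\mathcal E$ for every value of $\mathcal E$, where $C_{ij}=0$ whenever $i$ and $j$ lie in different layers.

### 3.2 Identification via Log-Concavity

Call a function $F$ *convex along* $v$ if $s\mapsto F(z+sv)$ is convex on $\mathbb{R}$ for every $z$. For intuition, consider $Z_1\to Z_2$ with $f_1=0$ and unit noise variances, so that
$$2U_{\{1,2\}}(z)=z_1^2+z_2^2+f_2(z_1)^2-2z_2f_2(z_1).$$
This function is convex along $e_2$. On a line in any other direction, the last term contains the nonlinear function $f_2$, and translating the line makes its coefficient arbitrarily large with either sign. Convexity cannot survive both signs. The same happens in every graph.

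**Lemma 1.** *For any $S\subseteq[n]$ and $v\in\mathbb{R}^n$, the function $U_S$ is convex along $v$ if and only if $v_{pa(S)}=0$.*

By (2), the directions along which $U_{S_k}$ is convex are exactly the vectors of $L_{k+1}$. We can also pass from a subspace back to a function, because downstream residuals can be set to zero without changing upstream ones.

**Lemma 2.** *For every $k$ and $z$, we have $\min_{v\in L_k}U_{[n]}(z+v)=U_{S_k}(z)$.*

Neither operation refers to coordinates, so both can be applied to the observed density. Starting from $V_0=\{0\}$, define for $x\in M$
$$F_k(x)=\min_{w\in V_k}\bigl[-\log p_X(x+w)\bigr],\qquad V_{k+1}=\{w\in M: F_k\text{ is convex along }w\},\tag{3}$$
and stop when $V_{k+1}=M$. The two lemmas show that $V_k=HL_k$, so the $V_k$ are nested subspaces. Build a basis of $M$ by extending, at step $k$, the basis of $V_k$ to one of $V_{k+1}$. We call any basis obtained in this way *adapted*.

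**Theorem 1** ([5, Theorem 1]). *Under Assumptions 1 and 2, the variables $Z$ are identifiable up to upstream layers. One may take $\hat Z(x)$ to be the coordinate vector of $x$ in any adapted basis.*

The functions $F_k$ also contain the noise variables. Along a direction in $V_{k+1}$, the function $F_k$ is quadratic, and its slope is a linear combination of the noises in $layer(k)$.

**Theorem 2** ([5, Theorem 2]). *Under Assumptions 1 and 2, the variables $\mathcal E$ are identifiable up to layers. For each vector $h_i$ added at step $k$ of an adapted basis, one may take*
$$\hat{\mathcal E}_i(x)=\tfrac12\bigl[F_k(x+h_i)-F_k(x-h_i)\bigr].\tag{4}$$

Lemma 1 also implies the difficult half of the Hessian criterion [5, Lemma 2]. Suppose the mechanisms are $C^2$ and $\partial_{v,v}^2U_{[n]}(Z)$ has zero variance. By continuity and full support, $\partial_{v,v}^2U_{[n]}$ is constant. On each line parallel to $v$, the function $U_{[n]}$ is then a nonnegative polynomial of degree at most two, hence convex. So $v$ is supported on the leaves.

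### 3.3 Beyond Gaussian Noise

Welch et al. suggest extending their result to other noise distributions [5, Section 6]. The zero-variance criterion does not extend as it stands: a single variable with density proportional to $e^{-t^4}$ is a leaf, yet the second derivative of its log-density is not constant. The convexity criterion needs no change in this case.

**Proposition 1.** *Theorem 1 remains true, with the same estimator, if each $\mathcal E_i$ instead has density proportional to $\exp(-|t/\sigma_i|^{q_i})$ for unknown $\sigma_i>0$ and $q_i>1$.*

This extension is proved in Appendix B and is not needed for Theorems 1 and 2.

## 4 Algorithm for Layer Recovery

Algorithm 1 gathers the construction into one pass from the leaves upward. It takes the exact distribution as input and finds the latent dimension and the layer sizes along the way.

**Algorithm 1: Recovering $Z$ and $\mathcal E$ from $p_X$.**

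1. Let $M$ be the support of $X$. Set $V_0=\{0\}$ and $k=0$, and start with an empty basis.
2. While $V_k\ne M$:
   - Form $F_k$ and $V_{k+1}$ by (3).
   - Extend the current basis to a basis of $V_{k+1}$.
   - For each new basis vector $h_i$, define $\hat{\mathcal E}_i$ by (4).
   - Increase $k$ by one.
3. Return $\hat{\mathcal E}$ and the coordinate map $\hat Z$ of the final basis.

## 5 Discussion

We have derived the layer-wise identifiability theorems of [5] from two properties of the density: it is log-concave precisely in the leaf directions, and maximizing over those directions removes the leaves. This shows that differentiability plays no essential role in either theorem, and that Gaussianity is not essential to the first.

Our results concern identifiability only, and Algorithm 1 is not a replacement for the finite-sample method of [5]. The violations of convexity that we exploit may lie far in the tails of the distribution. Finding conditions under which they can be detected from samples is a natural next question.

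## A Proofs for Identifiability

### A.1 Proof of Lemma 1

By the definition of $r_i$,
$$v_{pa(i)}=0\quad\Longrightarrow\quad r_i(z+sv)=r_i(z)+sv_i\quad\text{for all }z,s.\tag{5}$$
If $v_{pa(S)}=0$, then $U_S(z+sv)$ is thus a sum of squares of affine functions of $s$, and is convex.

Conversely, suppose that $U_S$ is convex along $v$ but $v_{pa(S)}\neq0$. Let $j$ be the last node of $S$ with $v_{pa(j)}\ne0$. Fix $z$, and translate the line $z+sv$ by $te_j$. For $i\in S$, the term $r_i^2$ changes as follows.

- If $i<j$, it does not change, since $r_i$ does not involve $z_j$.
- If $i=j$, it increases by $2t\,r_j(z+sv)+t^2$.
- If $i>j$, then by (5) it is a quadratic in $s$ with leading term $v_i^2s^2$ on both lines. So it changes by an affine function of $s$.

Therefore
$$U_S(z+te_j+sv)=U_S(z+sv)+\frac{t}{\sigma_j^2}\,r_j(z+sv)+(\text{an affine function of }s).$$
The left side is convex in $s$. Hence $U_S(z+sv)+t\sigma_j^{-2}r_j(z+sv)$ is convex in $s$ for every $t\in\mathbb{R}$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that both $r_j(z+sv)$ and its negative are convex in $s$, so it is affine in $s$. As $z$ was arbitrary, $f_j$ is affine on every line parallel to $v_{pa(j)}\neq 0$. This contradicts Assumption 2. ∎

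### A.2 Proof of Lemma 2

By (2), the function $U_{S_k}$ involves only the coordinates in $S_k$. For $v\in L_k$ we therefore have
$$U_{[n]}(z+v)\ge U_{S_k}(z+v)=U_{S_k}(z).$$
Equality is attained by choosing the free coordinates $v_i$, $i\notin S_k$, in increasing order of $i$ so that $r_i(z+v)=0$. ∎

### A.3 Proof of Theorem 1

We have $V_0=HL_0$. If $V_k=HL_k$, then (1) and Lemma 2 give
$$F_k(Hz)=U_{S_k}(z)+c.\tag{6}$$
So $F_k$ is convex along $Hv$ exactly when $U_{S_k}$ is convex along $v$. By Lemma 1 and (2), this means $v\in L_{k+1}$. By induction, $V_k=HL_k$ for all $k$, and the recursion stops at $V_{K+1}=M$.

An adapted basis thus gains $|layer(k)|$ vectors at step $k$. Label them $h_i$, $i\in layer(k)$. This relabelling accounts for $P_\pi$. Then $\hat Z(Hz)=Cz$, where $C$ is the invertible matrix whose $j$th column lists the coordinates of $He_j$. If $j\in layer(l)$, then $He_j\in V_{l+1}$, which is spanned by the vectors added at steps $0,\dots,l$. Hence $C_{ij}=0$ for $i\in layer(k)$ with $k>l$.

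Finally, $C$ is block triangular and invertible, so its diagonal blocks are invertible. An invertible matrix has a nonzero term in its determinant expansion, so some ordering of its rows has a nonzero diagonal. Relabelling the $h_i$ within each layer accordingly makes every $C_{ii}$ nonzero. ∎

### A.4 Proof of Theorem 2

For $i\in layer(k)$, write $h_i=Hv^{(i)}$ with $v^{(i)}\in L_{k+1}$. This vector vanishes on $S_{k+1}=pa(S_k)$. By (6) and (5),
$$\hat{\mathcal E}_i(X)=\sum_{j\in S_k}\frac{(\mathcal E_j+v^{(i)}_j)^2-(\mathcal E_j-v^{(i)}_j)^2}{4\sigma_j^2}=\sum_{j\in layer(k)}\frac{v^{(i)}_j}{\sigma_j^2}\,\mathcal E_j .$$
The vectors $v^{(i)}$, $i\in layer(k)$, form a basis of $L_{k+1}$ modulo $L_k$, so their restrictions to $layer(k)$ are linearly independent. The coefficient matrix is therefore block diagonal with invertible blocks. Reordering rows within each block, as in A.3, makes its diagonal nonzero. ∎

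## B Proof of Proposition 1

Put $\phi_i(t)=|t/\sigma_i|^{q_i}$ and redefine $U_S=\sum_{i\in S}\phi_i(r_i)$, so that (1) still holds. The proof of Lemma 2 applies because $\phi_i\ge0=\phi_i(0)$. The "if" half of Lemma 1 applies because $\phi_i$ is convex. Since A.3 uses only (1), (2) and the two lemmas, it remains to show that $U_S$ is not convex along $v$ when $v_{pa(S)}\ne0$.

Let $j$ be the last node of $S$ with $v_{pa(j)}\neq0$. The continuous function $r_j$ is not affine on some line parallel to $v$, so it violates the midpoint identity somewhere on that line. After rescaling $v$, there is thus a point $z$ at which
$$a=r_j(z+v)-r_j(z),\qquad b=r_j(z-v)-r_j(z)$$
satisfy $a+b\ne0$. These two numbers depend on $z$ only through $z_1,\dots,z_{j-1}$.

For $t\in\mathbb{R}$, let $z^t$ agree with $z$ in those coordinates. Choose its other coordinates in increasing order so that $r_j(z^t)=t$ and $r_i(z^t)=0$ for $i>j$. Then
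$$U_S(z^t+v)+U_S(z^t-v)-2U_S(z^t)=\phi_j(t+a)+\phi_j(t+b)-2\phi_j(t)+c',$$
where $c'$ does not depend on $t$. Indeed, the terms with $i<j$ do not involve $t$, and by (5) each $i\in S$ with $i>j$ contributes $\phi_i(v_i)+\phi_i(-v_i)$.

Write $q=q_j$. As $|t|\to\infty$, Taylor expansion shows that the right side equals
$$q\,\sigma_j^{-q}(a+b)\operatorname{sgn}(t)\,|t|^{q-1}+O(|t|^{q-2})+c'.$$
Since $q>1$, this is negative when $|t|$ is large and $t$ has the opposite sign to $a+b$. A convex function has nonnegative second differences, so $U_S$ is not convex along $v$. ∎
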